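# THE FULL RANGE OF SOBOLEV ESTIMATES FOR THE SIGNORINI PROBLEM WITH A NONSYMMETRIC OPERATOR. APPLICATION TO OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the scalar Signorini problem for a coercive, possibly nonsymmetric, second order operator with smooth coefficients in a smooth bounded domain of $\mathbb R^n$, $n\ge2$. The unilateral condition is imposed on whole components of the boundary, and nothing is assumed about the contact set. For $1<p<\infty$ and $s>1+1/p$ we prove that the $W^{s,p}$ estimate of the linear theory holds if and only if
$$s<\frac32-\frac\theta\pi+\frac2p,$$
where the angle $\theta\in[0,\pi/2)$ measures the skew part of the operator on the boundary. In particular, states with smooth data always have integrable third derivatives. An application to optimal control is given.

## Introduction

Lovíšek [15] studied the optimal control of variational inequalities with nonsymmetric operators. In his last example the state solves a Signorini problem and the cost contains the boundary flux. The cost has a meaning only because the state is smoother than the energy space guarantees, and the regularity used there is $H^2$, as in the theorem of Brezis [3]. The purpose of this paper is to determine how smooth the state really is, and how much smoothness the lack of symmetry costs.

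For symmetric operators, Hölder continuity of the gradient was proved by Caffarelli [4]. The optimal exponent $1/2$ is due to Athanasopoulos and Caffarelli [2]; see Koch, Rüland and Shi [14] for variable coefficients. The model problem of the nonsymmetric theory is the obstacle problem for $(-\Delta)^{1/2}+b\cdot\nabla$. Fernández-Real and Ros-Oton [8] found its homogeneous profiles and the Hölder threshold $\frac12-\frac1\pi\arctan|b|$. Oblique Signorini problems also occur in the recent work [18] on quasilinear equations.

Hölder estimates do not determine the Sobolev regularity, which depends also on the size of the free boundary. The square root singularity of mixed problems (Shamir [17]) excludes $W^{2,4}$ and $H^{5/2}$. For the Laplacian in the plane, regularity up to this threshold follows when the number of contact intervals is finite; see Christof and Haubner [6] and Apel and Nicaise [1]. For the Laplacian with zero obstacle, Focardi and Spadaro [9] bounded the Minkowski content of the free boundary in every dimension. Their proof rests on Almgren's frequency formula, which is not available for a nonsymmetric operator.

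We replace the frequency formula by the following observation. The negative parts of the tangential second derivatives are subsolutions, so they belong to $H^1$. They are therefore almost constant on most small balls, and on such balls the free boundary lies near the boundary of a convex set. This gives a weighted Minkowski estimate, which is enough for the whole Sobolev scale. It covers the range $s\ge 2+1/p$, where approximation of the state by affine functions no longer suffices.

In Section 1 we state the main theorem. Section 2 treats the model problem without load. In Section 3 we add loads and variable coefficients and show that the range is exact. Section 4 returns to the control problem.

## 1. Problem Statement and Main Result

### 1.1. On function spaces and linear problems.

Let $1<p<\infty$. We write $\|\cdot\|_{s,p}$ for the norm of the Sobolev–Slobodetskii space $W^{s,p}$, and $B^\tau_p$ for the Besov space $B^\tau_{p,p}$. Points of $\mathbb R^n$ are written $x=(x',x_n)$. Besides bounded domains we use the slab $D=\mathbb T\times(0,1)$, where $\mathbb T=\mathbb R^{n-1}/4\mathbb Z^{n-1}$. We recall three classical facts.

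**(A1)** (See [10], [11].) Let $\mathfrak A$ be a coercive operator as in 1.2 below, with smooth coefficients, on a smooth bounded domain or on $D$. Let $\partial_{\mathfrak A}$ be its conormal derivative and let $s>1+1/p$. The solution of $\mathfrak Ay=f$ with boundary values $\psi$ satisfies
$$\|y\|_{s,p}+\|\partial_{\mathfrak A}y\|_{B_p^{s-1-1/p}}\le C(\|f\|_{s-2,p}+\|\psi\|_{s,p}).$$
The same holds if $\partial_{\mathfrak A}y=0$ is prescribed instead on some components of the boundary. If $\mathfrak Ay=0$, with $\partial_{\mathfrak A}y=h$ on some components and $y=0$ on the others, then $\|y\|_{1,p}\le C\|h\|_{L_p}$. For the last estimate, and for $s=2$, hypothesis (H1) below suffices.

**(A2)** (See [7].) Let $\ell_{z,r}$ be the $L_2$ projection of $g$ onto the affine functions on the ball of centre $z\in\mathbb T$ and radius $r$. Let $o(z,r)$ be the mean of $|g-\ell_{z,r}|$ on this ball. For $0<\tau<2$,
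$$\int_0^1 r^{-\tau p}\|o(\cdot,r)\|_{L_p(\mathbb T)}^p\frac{dr}r\le C\|g\|^p_{B_p^\tau}.$$

**(A3)** (Hardy's inequality and [13, Theorem 4.1].) If $v$ is harmonic in $D$ and vanishes for $x_n=1$, then for $0<s<4$
$$\|v\|^p_{s,p}\le C\int_{\{x_n<1/2\}}x_n^{(4-s)p}|\nabla^4v|^p\,dx+C\|v\|_{L_p}^p .$$

### 1.2. Problem statement.

We make the following assumptions.

**(H1)**

1°. $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded $C^{1,1}$ domain. Its boundary is the disjoint union of $\Gamma_D$ and $\Gamma_S\neq\emptyset$, and each of these is a union of components.

2°. $A(x)$ is a Lipschitz matrix function with $A(x)\xi\cdot\xi\ge\alpha|\xi|^2$, $\alpha>0$.

3°. $a_0\in L_\infty(\Omega)$ and $a_0\ge\alpha$.

**(H2)** $\partial\Omega$, $A$ and $a_0$ are of class $C^\infty$.

Let $\nu$ be the outer normal. We set $\mathfrak Av=-\operatorname{div}(A\nabla v)+a_0v$ and $\partial_{\mathfrak A}v=A\nabla v\cdot\nu$, and
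$$a(v,\phi)=\int_\Omega (A\nabla v\cdot\nabla\phi+a_0v\phi)\,dx,$$
$$\mathcal K(\psi)=\{v\in H^1(\Omega): v=\psi\text{ on }\Gamma_D,\ v\ge\psi\text{ on }\Gamma_S\}.$$
For $f\in L_2(\Omega)$ and $\psi\in H^1(\Omega)$, the Lions–Stampacchia theorem gives a unique state
$$u\in\mathcal K(\psi),\qquad a(u,v-u)\ge\int_\Omega f(v-u)\,dx\quad\text{for all }v\in\mathcal K(\psi).\tag{1.1}$$

Let $S=(A+A^T)/2$ and $W=(A-A^T)/2$. We define angles in $[0,\pi/2)$ by
$$\tan\theta(x)=\frac{|S^{-1/2}W\nu|}{|S^{1/2}\nu|},\qquad \theta=\max_{x\in\Gamma_S}\theta(x).\tag{1.2}$$
A change of variables with Jacobi matrix $J$ replaces $A$ and $\nu$ by positive multiples of $JAJ^T$ and $J^{-T}\nu$. Hence it does not change $\theta(x)$.

### 1.3. Main result.

**Theorem 1.** *Let* (H1), (H2) *hold, and let $1<p<\infty$ and $s>1+1/p$. The following statements are equivalent.*

1. *There is a constant $C$ such that, for all $f\in L_2\cap W^{s-2,p}(\Omega)$ and $\psi\in H^1\cap W^{s,p}(\Omega)$, the solution of* (1.1) *belongs to $W^{s,p}(\Omega)$ and*
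$$\|u\|_{s,p}\le C(\|f\|_{s-2,p}+\|\psi\|_{s,p}).\tag{1.3}$$
2. *The exponents satisfy*
$$s<\frac32-\frac\theta\pi+\frac2p.\tag{1.4}$$

*For $s=2$ the equivalence holds under* (H1) *alone.*

**Remark 1.** The principal special cases are these.

| Space | The estimate holds exactly for |
|---|---|
| $W^{2,p}$, $p>1$ | $p<4\pi/(\pi+2\theta)$ |
| $W^{3,p}$, $p>1$ | $p<4\pi/(3\pi+2\theta)$ |
| $H^s$, $s>3/2$ | $s<5/2-\theta/\pi$ |

Since $\theta<\pi/2$, the second range is never empty and the other two always extend beyond $H^2$. No improvement of $H^2$ in either scale is common to all nonsymmetric operators.

The proof occupies Sections 2 and 3.

## 2. The Model Problem (Constant Coefficients, No Load)

### 2.1. Basic estimates.

Let $\Gamma=\{x_n=0\}$. For $z\in\Gamma$ put $B_r^+(z)=B_r(z)\cap\{x_n>0\}$ and $B_r'(z)=B_r(z)\cap\Gamma$; the centre $0$ is omitted. The mean of $|v|$ over $B_r^+(z)$ is denoted by $m(v;z,r)$.

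Fix $b\in\mathbb R^{n-1}$ and set
$$\gamma=\tfrac12-\tfrac1\pi\arctan|b|,\qquad \mathcal B_bv=-\partial_nv+b\cdot\nabla'v,$$
$$a_b(v,\phi)=\int(\nabla v\cdot\nabla\phi+\partial_nv\;b\cdot\nabla'\phi-\partial_n\phi\;b\cdot\nabla'v)\,dx .$$
Constants in this section depend only on $n$, $b$ and the exponents and radii named in the statements.

A *test function* is an element of $H^1(B_R^+)$ vanishing on the spherical part of the boundary. For a test function $\phi$ and $v\in H^2$,
$$a_b(v,\phi)=-\int\phi\Delta v+\int_\Gamma\phi\,\mathcal B_bv,\qquad a_b(\phi,\phi)=\int|\nabla\phi|^2 .$$

**Definition 1.** A function $w\in H^1(B_R^+)$ is a *solution with load $g$* if $w\ge0$ on $B_R'$ and $a_b(w,\phi)\ge\int_\Gamma g\phi$ for every test function with $w+\phi\ge0$ on $B_R'$. It is a *free solution* if $g=0$.

We call $v$ a *subsolution* if $a_b(v,\phi)\le0$ for all test functions $\phi\ge0$. Its even reflection is a subsolution of a uniformly elliptic equation in divergence form with bounded coefficients. The local maximum principle [12, Theorem 4.1] and Caccioppoli's inequality therefore give, for $r<R$,
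$$\|v^+\|_{L_\infty(B_r^+)}+\|\nabla v^+\|_{L_2(B_r^+)}\le C\|v^+\|_{L_1(B_R^+)}.\tag{2.1}$$

**Lemma 1.** *Let $w,\tilde w$ be free solutions in $B_R^+$ and let $r<R$. For a unit vector $\xi\in\mathbb R^{n-1}$ put $N_\xi=(\partial_{\xi\xi}w)^-$. Then*
$$\|w-\tilde w\|_{L_\infty(B_r^+)}+\|w-\tilde w\|_{H^1(B_r^+)}\le C\|w-\tilde w\|_{L_1(B_R^+)},\tag{2.2}$$
$$\|w\|_{H^2(B_r^+)}+\|\nabla'w\|_{L_\infty(B_r^+)}\le C\|w\|_{L_1(B_R^+)},\tag{2.3}$$
$$\|N_\xi\|_{L_\infty(B_r^+)}+\|\nabla N_\xi\|_{L_2(B_r^+)}\le C\|w\|_{L_1(B_R^+)}.\tag{2.4}$$

*Proof.* Let $v$ be a free solution or the average of two free solutions. Then $v\ge0$ on $\Gamma$, and $a_b(v,\phi)\ge0$ for $\phi\ge0$. We claim that $h=(w-v)^+$ is a subsolution.

For a smooth test function $0\le\phi\le1$, the function $w-\phi\min(h,\varepsilon)$ is nonnegative on $\Gamma$. Hence $a_b(w-v,\phi\min(h,\varepsilon))\le0$. The term in which $\min(h,\varepsilon)$ is differentiated equals $\int_{\{0<h<\varepsilon\}}\phi|\nabla h|^2\geq0$. We discard it, divide by $\varepsilon$ and let $\varepsilon\to0$. This gives $a_b(h,\phi)\le0$.

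Now (2.2) follows from (2.1). Applying (2.2) with $\tilde w=0$, and then with $\tilde w=w(\cdot+t\xi)$, we bound $\nabla'w$ in $L_\infty\cap H^1$. Since $w$ is harmonic, (2.3) follows.

Finally, the subsolutions $t^{-2}(2w-w(\cdot+t\xi)-w(\cdot-t\xi))^+$ are locally bounded in $L_2$ by (2.3). They converge pointwise to $N_\xi$ as $t\to0$, so (2.1) gives (2.4). □

A free solution is harmonic with a locally Lipschitz trace, hence continuous up to $B_R'$. On $B_R'$ it satisfies
$$w\ge0,\qquad\mathcal B_bw\ge0,\qquad w\,\mathcal B_bw=0,$$
and for harmonic $H^2$ functions these conditions characterize free solutions. By Lemma 1, a sequence of free solutions bounded in $L_1$ has a subsequence converging to a free solution, uniformly and in $H^1$ on smaller half-balls.

The *free boundary* $\Sigma=\Sigma(w)$ is the relative boundary in $B_R'$ of $\{w=0\}\cap B'_R$. If $\Sigma=\emptyset$, then either $w=0$ or $\mathcal B_bw=0$ on all of $B_R'$. A harmonic function $v$ with one of these two linear boundary conditions satisfies
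$$\|v\|_{C^3(B_r^+)}\le C\|v\|_{L_1(B_R^+)},\qquad \|\nabla^3v\|_{L_\infty(B_r^+)}\le C\inf_{P\in\mathbb P_2}\|v-P\|_{L_1(B_R^+)},\tag{2.5}$$
where $\mathbb P_2$ is the space of polynomials of degree at most two. The first estimate is classical. For the second, let $X$ be the closed subspace of $L_1$ formed by the local solutions of the linear problem. On the finite-dimensional space $\mathbb P_2$, the seminorms $\operatorname{dist}(\cdot,X)$ and $\operatorname{dist}(\cdot,X\cap\mathbb P_2)$ have the same kernel, so they are equivalent. We may therefore take $P\in X$ and apply the first estimate to $v-P$.

We shall use the barrier
$$Q_b(x)=|x'+bx_n|^2-(n-1+|b|^2)x_n^2 .$$
It is harmonic, and on $\Gamma$ it satisfies $Q_b=|x'|^2$ and $\mathcal B_bQ_b=0$. If $Y\geq0$ is continuous on the closed unit half-sphere and positive for $x_n>0$, then for some $K>0$
$$2Q_b+KY\ge1\quad\text{on the unit half-sphere}.\tag{2.6}$$

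Let $\mathcal T=\{c,\ -cx_n:\ c\ge0\}$. This is the set of affine free solutions in the half-space.

**Lemma 2.** *There is $\varepsilon_1\in(0,1)$ with the following property. Let $w$ be a free solution in $B_4^+$, let $T=c$ or $T=-cx_n$ with $c>0$, and suppose that $m(w-T;0,4)\le\varepsilon_1m(T;0,4)$. Then $w>0$ on $B_2'$ in the first case, and $w=0$ on $B_2'$ in the second. In both cases $\|w-T\|_{C^3(B_{3/2}^+)}\le c/2$.*

*Proof.* By (2.2), $|w-T|\le\varepsilon c$ in $B_3^+$, where $\varepsilon=C\varepsilon_1$. This gives positivity in the first case.

In the second case take $y\in B_2'$ and use (2.6) with $Y=x_n$. If $\varepsilon K\le1$, then $w\le2\varepsilon cQ_b(\cdot-y)$ on the spherical boundary of $B_1^+(y)$. Both sides are free solutions. The positive part of their difference is thus both a subsolution and a test function, so it vanishes. Hence $w(y)=0$.

The last assertion follows from (2.5) applied to $w-T$. □

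### 2.2. Growth at the free boundary.

The exponent in the next two lemmas is that of [8]. We include a short local proof. The blow-up scheme is that of [5], and the use of convexity to place the contact set in a half-space goes back to [2].

**Lemma 3.** *Let $1<\mu<1+\gamma$. A free solution in the half-space with $m(w;0,R)\le CR^\mu$ for $R\ge1$ belongs to $\mathcal T$.*

*Proof.* By (2.4) and scaling, $N_\xi\le CR^{\mu-2}$ in $B_R^+$. Letting $R\to\infty$, we see that $w$ is convex in $x'$. Hence $\Lambda=\{w=0\}\cap\Gamma$ is closed and convex. If $\Lambda=\Gamma$, then (2.5) and scaling show that $w$ is affine.

Otherwise, after a translation, $\Lambda$ is disjoint from $\Gamma_0=\Gamma\cap\{t<0\}$, where $t=\xi\cdot x'$ and $|\xi|=1$. The function $v=\mathcal B_bw$ is harmonic, is locally in $H^1$ up to $\Gamma$, and vanishes on $\Gamma_0$. By convexity,
$$\mathcal B_{-b}v=\partial_{nn}w-(b\cdot\nabla')^2w=-\Delta'w-(b\cdot\nabla')^2w\le0\quad\text{for }x_n>0 .$$
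Green's formula on $\{x_n>\varepsilon\}$, with $\varepsilon\to0$, shows that $v$ is a subsolution for $a_{-b}$. By (2.1) and (2.3), $v\le C_1R^{\mu-1}$ in $B_R^+$.

Put
$$Y=\operatorname{Im}(-t+ix_n)^\beta,\qquad\beta=\tfrac12-\tfrac1\pi\arctan(b\cdot\xi)\in[\gamma,1),$$
with the argument taken in $[0,\pi]$. This function is harmonic, locally in $H^1$, positive for $x_n>0$ and zero on $\Gamma_0$. On $\Gamma\cap\{t>0\}$,
$$\mathcal B_{-b}Y=\beta t^{\beta-1}(\cos\beta\pi-b\cdot\xi\,\sin\beta\pi)=0 .$$
Hence $a_{-b}(Y,\phi)=0$ for every test function vanishing on $\Gamma_0$. Indeed, such a function is the limit of translates whose traces are supported in $\{t>0\}$.

Let $h_R(x)=C_1R^{\mu-1}(2Q_{-b}+KY)(x/R)$, with $K$ from (2.6). Then $\phi=(v-h_R)^+$ is a test function in $B_R^+$ vanishing on $\Gamma_0$, and
$$\int|\nabla\phi|^2=a_{-b}(v-h_R,\phi)\le0 .$$
Thus $v\le h_R$. Since $\mu-1<\beta$, letting $R\to\infty$ gives $v\le0$. Therefore $\mathcal B_bw=0$ on $\Gamma$, and $w$ is again affine by (2.5). □

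**Lemma 4.** *Let $1<\mu<1+\gamma$. If $w$ is a free solution in $B_1^+$ and $0\in\Sigma(w)$, then $m(w;0,r)\le Cr^\mu m(w;0,1)$ for $0<r\le1$.*

*Proof.* Otherwise there are such solutions $w_k$ and radii $\rho_k$ with $m(w_k;0,1)=1$ and $\rho_k^{-\mu}m(w_k;0,\rho_k)\to\infty$. Let $r_k$ maximize $r^{-\mu}m(w_k;0,r)$ on $[\rho_k,1]$. Then $r_k\to0$.

The functions $v_k=w_k(r_k\,\cdot)/m(w_k;0,r_k)$ satisfy $m(v_k;0,1)=1$ and $m(v_k;0,R)\le R^\mu$ for $1\le R\le1/r_k$. By Lemma 3, a subsequence converges to a nonzero element of $\mathcal T$. Lemma 2 then contradicts $0\in\Sigma(v_k)$. □

### 2.3. A weighted estimate of the free boundary.

For a free solution $w$ define
$$m^*(y,r)=\begin{cases}m(w;y,r)&\text{if }B_r'(y)\cap\Sigma\ne\emptyset,\\0&\text{otherwise.}\end{cases}$$
The following lemma is the main step. It says that integration over $\Gamma$ gains a full power of the radius, as it would if $\Sigma$ were a smooth hypersurface of $\Gamma$.

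**Lemma 5.** *Let $1<\mu<1+\gamma$ and let $w$ be a free solution in $B_4^+$. For $0<\rho\le1/2$,*
$$\sup_{y\in B_2'}m^*(y,\rho)\le C\rho^\mu m(w;0,4),\qquad\int_{B_2'}m^*(y,\rho)\,dy\le C\rho^{\mu+1}m(w;0,4).\tag{2.7}$$

*Proof.* The first estimate follows from Lemma 4, applied at a point of $B_\rho'(y)\cap\Sigma$. For the second, fix $\mu'\in(\mu,1+\gamma)$ and put
$$G(x)=\int_{|\xi|=1}|\nabla N_\xi(x)|\,d\xi .$$

*Step 1.* We claim that there is $C_0$ such that, for every $\delta\in(0,1/4)$ and a suitable $C_\delta$, all free solutions in $B_4^+$ satisfy
$$\frac1{|B_1'|}\int_{B_1'}m^*(y,\delta)\,dy\le C_0\delta^{\mu'+1}m^*(0,4)+C_\delta\int_{B_3^+}G\,dx.\tag{2.8}$$

Fix $\delta$, and suppose that $w_k$ violates (2.8) with $C_\delta=k$. Then $\Sigma(w_k)$ meets $B_{5/4}'$, and we may normalize $m_k^*(0,4)=m(w_k;0,4)=1$. By the first estimate,
$$m_k^*(y,\delta)\le C\delta^{\mu'}\quad\text{on }B_1'.\tag{2.9}$$
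Hence $\int_{B_3^+}G_k\to0$. A subsequence converges to a free solution $w$ which has a zero in $B_2'$. This limit is not identically zero, because the left side of (2.8) exceeds $C_0\delta^{\mu'+1}$ along the sequence.

The convergence is smooth inside $B_3^+$. By Fatou's lemma and lower semicontinuity of the variation, $(\partial_{\xi\xi}w)^-$ is constant in $B_3^+$ for almost every $\xi$. If one of these constants were positive, the trace of $w$ would be strictly concave in the direction $\xi$. This is impossible for a nonnegative function with an interior zero. Hence $w$ is convex in $x'$, and $\Lambda=\{w=0\}\cap B_3'$ is convex.

Suppose that $\Lambda$ has interior points. Near them $w$ is smooth, and on the interior of $\Lambda$ the function
$$\lambda(x')=-\partial_nw(x',0)=-\lim_{x_n\to0}w(x',x_n)/x_n$$
is nonnegative and concave. It does not vanish identically, by uniqueness for the Cauchy problem. So it is positive throughout the interior of $\Lambda$.

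Now let $y\in B_2'\setminus\partial\Lambda$. On a small half-ball about $y$, the function $w$ satisfies the rescaled hypothesis of Lemma 2 with $\varepsilon_1/2$, either with $T=w(y)$ or with $T=-\lambda(y)x_n$. Therefore a fixed neighbourhood of $y$ contains no point of $\Sigma(w_k)$ for large $k$. By compactness, $\Sigma(w_k)\cap B_{3/2}'$ eventually lies within distance $\delta$ of $\partial\Lambda$.

The $2\delta$-neighbourhood of the boundary of any convex subset of $B_3'$ has measure at most $C(n)\delta$. With (2.9), this bounds the left side of (2.8) by $C_1\delta^{\mu'+1}$, where $C_1$ is independent of $\delta$, of $C_0$ and of the sequence. The choice $C_0=C_1$ gives a contradiction.

*Step 2.* Normalize $m(w;0,4)=1$. By (2.4), $\|G\|_{L_2(B_3^+)}\le C$. The rescaled form of (2.8) is
$$\frac1{|B_r'|}\int_{B_r'(z)}m^*(y,\delta r)\,dy\le C_0\delta^{\mu'+1}m^*(z,4r)+C_\delta r^{3-n}\int_{B_{3r}^+(z)}G\,dx .$$
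Put $\rho=4r\le1/2$, $q=\delta/4$ and $I(\rho)=\int_{B_{2+\rho}'}m^*(y,\rho)\,dy$. Integration over $z\in B_{2+\rho}'$ gives
$$I(q\rho)\le C_0(4q)^{\mu'+1}I(\rho)+C_q\rho^2\int_{B_3^+\cap\{x_n<\rho\}}G\,dx .$$
By the Schwarz inequality, the last term is at most $C_q\rho^{5/2}$. Note that $\mu+1<5/2$.

Choose $q$ with $C_0(4q)^{\mu'+1}\le\frac12q^{\mu+1}$. Then $J(\rho)=\rho^{-\mu-1}I(\rho)$ satisfies $J(q\rho)\le\frac12J(\rho)+C$. Since $J\le C$ on $[q/2,1/2]$, it is bounded on $(0,1/2]$. □

### 2.4. Decay of an excess.

We need a quantity that controls the distance to $\mathbb P_2$ and decays under a change of scale. The distance itself does not control the effect of a thin contact set near the zeros of a large nonnegative quadratic polynomial. We therefore add a second term.

**Definition 2.** Let $\varepsilon_0=\varepsilon_1/4$. On a given half-ball $B_r^+(z)$ put
$$d_1(v)=\inf_{T\in\mathcal T}m(v-T),\qquad d_2(v)=\inf_{P\in\mathbb P_2}m(v-P),$$
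$$E(v;z,r)=d_2(v)+\big(d_1(v)-\varepsilon_0m(v)\big)^+ .$$

The triangle inequality gives
$$E(v)\le2m(v),\qquad|E(v)-E(\tilde v)|\le3m(v-\tilde v),\tag{2.10}$$
$$d_1(v)-\varepsilon_0m(v)\le2m(v-T)-\varepsilon_0m(T)\quad\text{for all }T\in\mathcal T.\tag{2.11}$$

**Lemma 6.** *Let $w$ be a free solution in $B_2^+$ with $\Sigma(w)=\emptyset$. For $0<r\le1$,*
$$\sup_{y\in B_1'}E(w;y,r)\le Cr^2m(w;0,2),\qquad\int_{B_1'}E(w;y,r)\,dy\le Cr^3m(w;0,2).$$

*Proof.* By (2.10) we may assume that $r$ is small. By (2.5) it suffices to prove the bounds $Cr^2$ and $Cr^3$ when $\|w\|_{C^3(B_{3/2}^+)}\le1$. Then $d_2\le Cr^3$, and it remains to estimate (2.11).

Suppose first that $w=0$ on $B_2'$. The function $\lambda=-\partial_nw(\cdot,0)$ is nonnegative and bounded in $C^2$, so $|\nabla'\lambda|^2\le C\lambda$ on $B_1'$. Also $\partial_{nn}w=0$ on $\Gamma$. With $T=-\lambda(y)x_n$, the right side of (2.11) is at most
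$$Cr^2\sqrt{\lambda(y)}+Cr^3-cr\lambda(y)\le Cr^3 .$$

Suppose next that $\mathcal B_bw=0$ on $B_2'$. Let $\varphi\ge0$ be the trace of $w$, and let $k(y)$ be the operator norm of its Hessian at $y$. The equation and the boundary condition give $|\nabla w|\le C|\nabla'\varphi|$ and $|\nabla^2w|\le Ck$ on $\Gamma$. With $T=\varphi(y)$ we obtain
$$m(w-T)\le C\big(r|\nabla'\varphi(y)|+r^2k(y)+r^3\big).$$
For $Kr<1/2$, nonnegativity of $\varphi$ at distance $Kr$ from $y$ gives
$$Kr|\nabla'\varphi(y)|\le\varphi(y)+K^2r^2k(y)+CK^3r^3 .$$
We fix $K$ large. Then (2.11) yields
$$E(w;y,r)\le C\big(C_1r^2k(y)-\varphi(y)\big)^++Cr^3 .$$
This proves the uniform bound.

To integrate it, let $y\in B_1'$ with $k_0=k(y)>0$. On a ball $B'\subset B'_{3/2}$ of centre $y$ and radius $ck_0$ we have $k\le2k_0$, and $|\partial_{\xi\xi}\varphi|\ge k_0/2$ for some fixed unit vector $\xi$. Hence $\{0\le\varphi\le2C_1r^2k_0\}\cap B'$ meets each line parallel to $\xi$ in a set of length at most $Cr$. Consequently
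$$\int_{B'}(C_1r^2k-\varphi)^+\le Cr^2k_0\cdot r\,k_0^{n-2}\le Cr^3|B'| .$$
Besicovitch's covering theorem completes the proof. □

**Lemma 7.** *Let $1<\mu<1+\gamma$ and $1\le p<\infty$. There are $C$ and $\delta_0>0$ such that every free solution in $B_4^+$ satisfies*
$$\|E(w;\cdot,\delta)\|_{L_p(B_1')}\le C\delta^{\mu+1/p}E(w;0,4)\qquad(0<\delta\le\delta_0).\tag{2.12}$$

*Proof.* We first show that, if $m(w;0,4)=1$ and $\delta\le1/32$, then
$$\sup_{B_1'}E(w;\cdot,\delta)\le C\delta^\mu,\qquad\int_{B_1'}E(w;y,\delta)\,dy\le C\delta^{\mu+1}.\tag{2.13}$$
Where $\operatorname{dist}(y,\Sigma)<4\delta$, we have $E(w;y,\delta)\le Cm^*(y,4\delta)$, and Lemma 5 applies. Where $\operatorname{dist}(y,\Sigma)\ge1/8$, Lemma 6 applies on balls of fixed radius. The remaining points lie in the layers
$$S_\rho=\{y\in B_1':\rho\le\operatorname{dist}(y,\Sigma)<2\rho\},\qquad\rho=2^j\cdot4\delta\le1/8,\quad j\ge0 .$$

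If $\operatorname{dist}(z,S_\rho)<\rho/4$, then $\Sigma$ misses $B_{\rho/2}'(z)$ and meets $B_{3\rho}'(z)$. By Lemma 6, the supremum and the mean of $E(w;\cdot,\delta)$ on $B_{\rho/4}'(z)$ are at most
$$C(\delta/\rho)^2m^*(z,3\rho)\qquad\text{and}\qquad C(\delta/\rho)^3m^*(z,3\rho),$$
respectively. Integrating the second bound in $z$ and using (2.7), we find
$$\sup_{S_\rho}E\le C(\delta/\rho)^2\rho^\mu,\qquad\int_{S_\rho}E\le C(\delta/\rho)^3\rho^{\mu+1}.$$
Since $\mu<2$, summation over the layers proves (2.13). By Hölder's inequality, (2.12) holds with $m(w;0,4)$ in place of $E(w;0,4)$.

If $d_1(w)\ge2\varepsilon_0m(w)$ on $B_4^+$, then $m(w)\le E(w)/\varepsilon_0$, and we are done.

Otherwise some $T\in\mathcal T$ satisfies $m(w-T)<2\varepsilon_0m(w)$. Then $T\ne0$ and $m(w-T)\le\varepsilon_1m(T)$, so Lemma 2 applies. For $y\in B_1'$ take $T_y=w(y)$ or $T_y=\partial_nw(y)x_n$, according to the type of $T$. The $C^3$ bound of Lemma 2 gives $T_y\in\mathcal T$ and
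$$m(w-T_y;y,\delta)\le C\delta\,m(T_y;y,\delta).$$
By (2.11), the second term of $E(w;y,\delta)$ vanishes for small $\delta$. By (2.5), the first term is at most $C\delta^3E(w;0,4)$. □

## 3. The Problem with Loads (Variable Coefficients)

### 3.1. Reduction to a boundary load.

The solution of (1.1) depends continuously in $H^1$ on $(f,\psi)\in L_2\times H^1$. By approximation, it suffices to prove (1.3) for smooth data. Let $y$ solve $\mathfrak Ay=f$ with $y=\psi$ on $\partial\Omega$, and put $g=-\partial_{\mathfrak A}y$. This function is bounded. The difference $u-y$, denoted again by $u$, solves
$$u\in\mathcal K(0),\qquad a(u,v-u)\ge\int_{\Gamma_S}g(v-u)\quad\text{for all }v\in\mathcal K(0).\tag{3.1}$$
By (A1), the estimate (1.3) will follow from
$$\|u\|_{s,p}\le C\|g\|_{B_p^\tau},\qquad\tau=s-1-1/p.\tag{3.2}$$

We start from the classical Lewy–Stampacchia inequality (see [16]).

**Lemma 8.** *For $g\in L_2\cap L_p(\Gamma_S)$, the solution of* (3.1) *satisfies $g\le\partial_{\mathfrak A}u\le g^+$ and $u(\partial_{\mathfrak A}u-g)=0$ on $\Gamma_S$. Moreover $\|u\|_{1,p}\le C\|g\|_{L_p}$.*

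*Proof.* The choice $v=u^+$ gives $u\ge0$. Let $0\le\phi\le1$ be smooth and vanish on $\Gamma_D$. Take $v=u+\phi$ and $v=u-\phi\min(u,\varepsilon)$, and argue as in Lemma 1. This gives
$$\int_{\Gamma_S}g\phi\le a(u,\phi)\le\int_{\Gamma_S}g^+\phi .$$
Complementarity follows from $v=0$ and $v=2u$, and the estimate follows from (A1). □

### 3.2. The estimate in a slab.

Let $\mathcal K_D$ be the set of $v\in H^1(D)$ with $v\ge0$ for $x_n=0$ and $v=0$ for $x_n=1$. Denote by $\mathcal S(F,g)$ the solution $u\in\mathcal K_D$ of
$$a_b(u,v-u)\ge\int_DF\cdot\nabla(v-u)+\int_{\mathbb T}g(v-u)\quad\text{for all }v\in\mathcal K_D .$$

**Lemma 9.** *Let $1+1/p<s<1+\gamma+2/p$. For $F\in L_2\cap W^{s-1,p}(D)$ and $g\in L_2\cap B_p^\tau(\mathbb T)$,*
$$\|\mathcal S(F,g)\|_{s,p}\le C(\|F\|_{s-1,p}+\|g\|_{B_p^\tau}).$$

*Proof.* By approximation we may take $F$ smooth. Subtract the solution of $\Delta y=\operatorname{div}F$ with $y=0$ on $\partial D$. This replaces $(F,g)$ by $(0,\,g-F_n-\mathcal B_by)$. By (A1) and the trace theorem, we may therefore assume $F=0$. Then $u=\mathcal S(0,g)$ is harmonic, and the proof of Lemma 8 gives $\|u\|_{L_p}\le C\|g\|_{L_p}$.

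*Step 1: comparison.* Let $v$ be a solution with load $h$ in $B_1^+$, and let $w$ be the free solution with the same values on the spherical boundary. Let $\phi_k$ be the truncation of $v-w$ at the levels $\pm k$. Testing the two inequalities with $-\phi_k$ and $\phi_k$ gives
$$\int|\nabla\phi_k|^2\le k\|h\|_{L_1}.$$
By Sobolev's inequality, $|\{|v-w|>k\}|\le C(\|h\|_{L_1}/k)^\kappa$ for some $\kappa>1$. Hence
$$\|v-w\|_{L_1(B_1^+)}\le C\|h\|_{L_1(B_1')}.\tag{3.3}$$

*Step 2: iteration.* With the notation of (A2), put
$$\mathcal E(z,\rho)=E(u+x_n\ell_{z,\rho};z,\rho),\qquad0<\rho\le1 .$$
The function $v=u+x_n\ell_{z,\rho}$ is a solution with load $g-\ell_{z,\rho}$ in $B_\rho^+(z)$. By (3.3), there is a free solution $w$ with $m(v-w;z,\rho)\le C\rho\,o(z,\rho)$.

Let $q$ be small and $y\in B_{\rho/4}'(z)$. On $B_{q\rho}'(y)$, the function $\ell_{y,q\rho}-\ell_{z,\rho}$ is the projection of $g-\ell_{z,\rho}$, so it is bounded by $C_q\,o(z,\rho)$. Thus (2.10) gives
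$$\mathcal E(y,q\rho)\le E(w;y,q\rho)+C_q\rho\,o(z,\rho),\qquad E(w;z,\rho)\le\mathcal E(z,\rho)+C\rho\,o(z,\rho).$$

We take the $L_p$ mean over $y\in B_{\rho/4}'(z)$, apply Lemma 7, and then take the $L_p$ norm over $z\in\mathbb T$. For $\Phi(\rho)=\|\mathcal E(\cdot,\rho)\|_{L_p(\mathbb T)}$ we obtain
$$\Phi(q\rho)\le Cq^{\mu+1/p}\Phi(\rho)+C_q\rho\|o(\cdot,\rho)\|_{L_p(\mathbb T)},$$
with $C$ independent of $q$.

Put $\sigma=s-1/p=1+\tau$. Choose $\mu\in(1,1+\gamma)$ with $\sigma<\mu+1/p$, and then $q$ with $Cq^{\mu+1/p-\sigma}\le1/2$. On $[q,1]$ we have $\Phi\le C\|g\|_{L_p}$. Multiply the last inequality by $(q\rho)^{-\sigma}$, take the norm in $L_p((\varepsilon,1),d\rho/\rho)$, and absorb the first term on the right. Letting $\varepsilon\to0$ and using (A2), we get
$$\int_0^1\rho^{-\sigma p}\Phi(\rho)^p\frac{d\rho}\rho\le C\|g\|^p_{B_p^\tau}.\tag{3.4}$$

*Step 3: conclusion.* The distance $d_2$ is unchanged by adding $x_n\ell_{z,\rho}$. For $P\in\mathbb P_2$ the function $u-P$ is biharmonic. Interior estimates therefore give
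$$x_n^4|\nabla^4u(x)|\le C\mathcal E(x',2x_n)\quad\text{for }x_n<1/2 .$$
Since $sp=\sigma p+1$ and $s<4$, the lemma follows from (3.4) and (A3). □

### 3.3. Sufficiency of (1.4).

Let $u$ solve (3.1), and put $s^-=\max(1,s-1)$. We show that $u\in W^{s^-,p}$ implies $u\in W^{s,p}$, with
$$\|u\|_{s,p}\le C(\|g\|_{B_p^\tau}+\|u\|_{s^-,p}).\tag{3.5}$$
Then (3.2) follows from Lemma 8. Indeed, we apply (3.5) to finitely many increasing exponents in $(1+1/p,s]$, the first at most $2$ and with steps at most $1$.

If a smooth cut-off function $\eta$ vanishes near $\Gamma_S$, the bound for $\eta u$ follows from (A1). So it suffices to work near a point $x_0\in\Gamma_S$.

We flatten the boundary, change variables linearly, and multiply the inequality by a positive constant. Keeping the notation, we may assume that $x_0=0$, that the domain is locally $\{x_n>0\}$, and that $A(0)=I+W$ with $W$ skew. The purely tangential entries of $W$ contribute nothing to the form on $D$. Hence
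$$\int_DA(0)\nabla v\cdot\nabla\phi=a_b(v,\phi),\qquad b_j=W_{jn},\quad|b|=\tan\theta(x_0).$$
By (1.4), Lemma 9 applies with this $b$.

Choose cut-off functions $\eta$ and $\chi$ with small support, such that $\eta=1$ near $0$ and $\chi=1$ on the support of $\eta$. Put $M=\chi(A-A(0))$. By Lemma 8, $\lambda=\partial_{\mathfrak A}u-g$ satisfies $\lambda\ge0$ and $\lambda u=0$. For $\phi\in H^1(D)$,
$$a_b(\eta u,\phi)=\int_{\mathbb T}\eta(g+\lambda)\phi+\int_D\big(uA\nabla\eta-M\nabla(\eta u)\big)\cdot\nabla\phi+\int_Df_1\phi,$$
where $f_1=-a_0\eta u-A\nabla u\cdot\nabla\eta$.

Let $-\Delta y_1=f_1$ in $D$, with $\partial_ny_1=0$ for $x_n=0$ and $y_1=0$ for $x_n=1$. Put $F=uA\nabla\eta+\nabla y_1$. Then $F\in L_2$ and $\|F\|_{s-1,p}\le C\|u\|_{s^-,p}$. Moreover, $\eta u$ is a fixed point of
$$v\mapsto\mathcal S(F-M\nabla v,\eta g).$$
If $\|M\|_{L_\infty}<1$, this map is a contraction for the norm $\|\nabla v\|_{L_2}$. Its iterates $v_j$, starting from $v_0=0$, converge to $\eta u$ in $H^1$.

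The Leibniz rule gives, for some $t\in[0,s-1)$,
$$\|M\nabla v\|_{s-1,p}\le C\|M\|_{L_\infty}\|v\|_{s,p}+C_M\|\nabla v\|_{t,p},$$
with $C$ independent of $M$. By Ehrling's lemma, the last term is at most $\varepsilon\|v\|_{s,p}+C_{M,\varepsilon}\|\nabla v\|_{L_1}$. If the support of $\chi$ is small enough, Lemma 9 therefore yields
$$\|v_{j+1}\|_{s,p}\le\tfrac12\|v_j\|_{s,p}+C\big(\|\nabla v_j\|_{L_1}+\|F\|_{s-1,p}+\|g\|_{B_p^\tau}\big).$$
Thus $\{v_j\}$ is bounded in $W^{s,p}$. Passing to the upper limit, we bound $\|\eta u\|_{s,p}$ by the right side of (3.5). A finite covering of $\Gamma_S$ proves (3.5).

For $s=2$ we have used only $C^{1,1}$ changes of variables, Lipschitz continuity of $A$ and boundedness of $a_0$.

### 3.4. Necessity of (1.4).

Suppose that (1.3) holds. Choose $x_0$ with $\theta(x_0)=\theta$, and use the coordinates of 3.3, rotated so that $b=(-\tan\theta,0,\dots,0)$. Then $\gamma=\frac12-\frac\theta\pi$. Write $x=(x_1,x'',x_n)$; for $n=2$ the variable $x''$ is absent.

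Consider the harmonic profile (cf. [8])
$$U=-\operatorname{Im}(-x_1+ix_n)^{1+\gamma}.$$
On $\Gamma\cap\{x_1<0\}$ we have $U=0$ and $\mathcal B_bU=(1+\gamma)|x_1|^\gamma$. On $\Gamma\cap\{x_1>0\}$,
$$U=x_1^{1+\gamma}\sin\gamma\pi>0,\qquad\mathcal B_bU=(1+\gamma)x_1^\gamma(\cos\gamma\pi-\tan\theta\sin\gamma\pi)=0 .$$

Let $\eta_0$ and $\vartheta$ be nonnegative smooth functions with compact support, equal to $1$ on the unit balls of $\mathbb R$ and $\mathbb R^{n-2}$. Put
$$V=\eta_0(x_1-x_n\tan\theta)\,\eta_0(x_n)\,U .$$
The cut-off factor is annihilated by $\mathcal B_b$ on $\Gamma$. So $V$ satisfies the same three unilateral conditions as $U$. The function $f_0=-\Delta V$ is smooth with compact support in the closed half-plane. Define
$$V_\varepsilon=\vartheta\Big(\frac{x''}{\sqrt\varepsilon}\Big)V\Big(\frac{x_1}\varepsilon,\frac{x_n}\varepsilon\Big),\qquad f_\varepsilon=\varepsilon^{-2}\vartheta\Big(\frac{x''}{\sqrt\varepsilon}\Big)f_0\Big(\frac{x_1}\varepsilon,\frac{x_n}\varepsilon\Big),\qquad L_\varepsilon=\varepsilon^{-(n-2)/2}.$$
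Let $u_\varepsilon$ be the state with $\psi=0$ and with load $f_\varepsilon$ in these coordinates.

Apply Green's formula in $(x_1,x_n)$ for fixed $x''$. It shows that $V_\varepsilon$ solves the same inequality as $u_\varepsilon$, with the additional load
$$\phi\mapsto\int\big((A-A(0))\nabla V_\varepsilon\cdot\nabla\phi+\nabla''V_\varepsilon\cdot\nabla''\phi+a_0V_\varepsilon\phi\big)\,dx .$$
The support of $V_\varepsilon$ has measure at most $C\varepsilon^nL_\varepsilon$, and $|A-A(0)|\le C\sqrt\varepsilon$ there. Coercivity gives
$$\|u_\varepsilon-V_\varepsilon\|^2_{H^1}\le C\varepsilon\cdot\varepsilon^{n-2}L_\varepsilon.\tag{3.6}$$

We may write $f_0=\partial_nF_0$, with $F_0$ smooth and compactly supported in the closed half-plane. Then $f_\varepsilon=\partial_nF_\varepsilon$, where $\|F_\varepsilon\|_{j,p}^p\le C\varepsilon^{n-(j+1)p}L_\varepsilon$ for integers $j\ge0$. Interpolation and (1.3) give
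$$\|u_\varepsilon\|^p_{s,p}\le C\|F_\varepsilon\|^p_{s-1,p}\le C\varepsilon^{n-sp}L_\varepsilon.\tag{3.7}$$

The region $|x''|<\sqrt\varepsilon$ contains at least $cL_\varepsilon$ disjoint half-balls of radius $\varepsilon$ centred on $\{x_1=x_n=0\}$. The $p$-th power of the top order seminorm $|\cdot|_{s,p}$ is superadditive on disjoint sets. By (3.6) and (3.7), one of these centres $z_\varepsilon$ is such that $\tilde u_\varepsilon=u_\varepsilon(z_\varepsilon+\varepsilon\,\cdot)$ satisfies
$$\|\nabla\tilde u_\varepsilon-\nabla V\|^2_{L_2(B_1^+)}\le C\varepsilon,\qquad|\tilde u_\varepsilon|_{s,p;B_1^+}\le C .$$
By lower semicontinuity, $|V|_{s,p;B_1^+}<\infty$.

Near the origin $V=U$. This function is independent of $x''$, homogeneous of degree $1+\gamma$, and not a polynomial. At distance about $2^{-j}$ from the edge there are about $2^{j(n-2)}$ disjoint balls of radius $c2^{-j}$ which are translates of one another in $x''$. Together they contribute at least $c\,2^{-j(2+(1+\gamma-s)p)}$ to $|U|^p_{s,p}$. The sum over $j$ is finite only if $s<1+\gamma+2/p$, which is (1.4). Theorem 1 is proved. □

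## 4. Control of the Unilateral Problem

We return to the problem of [15, Section 4], now in any dimension and with a smoother coefficient control than is admitted there. The control is $e=[\mathcal F,\mathcal Z]$, and the state $u(e)\in\mathcal K(\mathcal Z)$ solves
$$\int_\Omega\mathcal F\big(A\nabla u\cdot\nabla(v-u)+a_0u(v-u)\big)\,dx\ge\int_\Omega f(v-u)\,dx\quad\text{for all }v\in\mathcal K(\mathcal Z).\tag{4.1}$$
Let $\mathcal U=C^1(\overline\Omega)\times H^1(\partial\Omega)$. Let $\mathcal U_{ad}$ be a nonempty closed subset of $\mathcal U$ on which
$$\mathcal F\ge c_0>0,\qquad\|\mathcal F\|_{W^{2,\infty}(\Omega)}\le c_1,\qquad\|\mathcal Z\|_{H^2(\partial\Omega)}\le c_2 .$$
Such a set is compact in $\mathcal U$.

**Theorem 2.** *Let* (H1), (H2) *hold, let $f\in H^{1/2}(\Omega)$, and let $2\le s<5/2-\theta/\pi$. Then $e\mapsto u(e)$ is continuous from $\mathcal U_{ad}$ into $H^s(\Omega)$. If $\mathcal L:\mathcal U_{ad}\times H^s(\Omega)\to\mathbb R$ is lower semicontinuous for the norm topologies, then $\mathcal L(e,u(e))$ attains its minimum on $\mathcal U_{ad}$.*

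*Proof.* The functions $\mathcal Z$ have extensions bounded in $H^{5/2}(\Omega)$, and the states are bounded in $H^1(\Omega)$.

For $v\in\mathcal K(\mathcal Z)$, the function $u+c_0(v-u)/\mathcal F$ is admissible in (4.1). It follows that $u(e)$ solves (1.1) with the load
$$\tilde f=(f+A\nabla u\cdot\nabla\mathcal F)/\mathcal F .$$
These loads are bounded in $L_2$, so Theorem 1 bounds the states in $H^2$. The loads are then bounded in $H^{1/2}$. A second application bounds the states in $H^{s'}$ for some $s'>s$.

If $e_k\to e$ in $\mathcal U_{ad}$, the sequence $\{u(e_k)\}$ is therefore relatively compact in $H^s$. Each limit point satisfies the equation and the boundary conditions of (4.1) almost everywhere, so it equals $u(e)$. This proves continuity. The last assertion follows from the compactness of $\mathcal U_{ad}$. □

**Remark 2.** The flux, which is tracked in $L_2(\Gamma_S)$ in [15], may thus be tracked in $H^\tau(\Gamma_S)$ for any $\tau<1-\theta/\pi$. The cost need not be convex. For $n=2$ it may also contain $\max_{\overline\Omega}|\nabla u(e)|$, since $H^s(\Omega)\subset C^1(\overline\Omega)$ for $s>2$.
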